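# Averaging Random Features Suppresses Crossing in Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel quantile regression with random features (KQR-RF) is usually viewed as a cheaper and noisier substitute for exact kernel quantile regression (KQR). This paper shows that the feature noise can be used to improve on the exact estimator. We study how often the curves fitted at two nearby quantile levels cross, in a Gaussian design with source exponent $r$ and capacity exponent $\gamma$. At fine spacings, exact KQR crosses with limiting probability $\Phi(-\sqrt{\gamma/(1-\gamma)})$, and a single KQR-RF fit does no better. The average of $B$ independent fits with $M$ features each crosses with probability $\Phi(-\sqrt{B\gamma/(1-\gamma)})$ and has the same first-order error as exact KQR. This holds for $n^{1/(2r+\gamma)}\ll M\ll n^{(1+2r)/(2r+\gamma)}$, in both realizable and agnostic settings. The upper limit is sharp up to a logarithm: averaging wider fits has no effect on crossing.

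## 1. Introduction

Kernel methods are a standard way to estimate conditional quantiles (Takeuchi et al., 2006). Random features (Rahimi and Recht, 2007) reduce their cost by replacing the kernel with a Monte Carlo approximation. For least squares, Rudi and Rosasco (2017) showed that a moderate number of features preserves the optimal learning rate. Wang and Feng (2024) took up the same question for the check loss, by comparing KQR-RF with a least squares estimator built on the same features.

In this literature the exact kernel estimator is the benchmark, and the randomness of the features is an error. Results on ensembles support this view. An average of Gaussian random feature ridge regressions is close to kernel ridge regression with a larger ridge (Jacot et al., 2020), and splitting a feature budget among several models does not improve the optimally tuned risk (Ruben et al., 2024).

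Quantile regression, however, produces a family of curves that should increase with the level. The dependence of the fit on the level is governed by the few observations that it interpolates. Two feature draws can give almost the same curve while interpolating different observations. *Can an average of KQR-RF fits therefore be better ordered than the exact estimator that each of them approximates?*

We answer this question with exact limits in a Gaussian design model.

### 1.1 Our Contributions

**An exponential gain over the exact kernel.** Averaging $B$ independent fits divides the variance of the increment between nearby levels by $B$. The limiting crossing probability decays exponentially in $B$ (Theorem 3.8). Pooling the same features in one model leaves a positive floor (Theorem 3.7).

**A threshold in the width.** The gain holds for $M\ll n^{(1+2r)/(2r+\gamma)}$ and disappears a logarithmic factor above this width.

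**A local perturbation law.** We compute the distance between two fits that differ slightly in level and kernel (Proposition A.4). The result is accurate on the scale of the square of the estimation error, which first-order expansions do not reach.

### 1.2 Related work

**Quantile crossing.** Crossing can be prevented by constraints (Takeuchi et al., 2006) or repaired by rearrangement (Chernozhukov et al., 2010). It does not occur for quantile total variation denoising (Ghoshal and Chatterjee, 2026). In fixed dimension, Neocleous and Portnoy (2008) prove monotonicity on suitable grids, and Portnoy (2012) gives a normal approximation for increments between nearby levels.

**Smoothing and ensembles.** Fernandes et al. (2021) smooth the check loss explicitly, and Chang et al. (2026) combine smoothing with random features. Our estimators use the unmodified loss. Loureiro et al. (2022) describe random feature ensembles with convex losses when dimension and sample size are proportional.

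**Exact asymptotics.** Gaussian designs under source and capacity conditions are a standard model for kernel learning curves (Cui et al., 2021). Bai et al. (2021) and Gibbs et al. (2025) analyze the coverage of high-dimensional quantile regression at a single level.

## 2. Methodology

### 2.1 Preambles

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)$. Write $P_n$ for the sample average and $\|\cdot\|$ for the norm of $L^2_{\rho_{\mathcal X}}$. The check loss is $\rho_\tau(u)=\tau u+(-u)_+$, and $f_\tau^*$ is the conditional $\tau$-quantile. We consider levels in a fixed interval $[\tau_-,\tau_+]\subset(0,1)$. Throughout, $Z$ is standard normal with distribution function $\Phi$.

### 2.2 KQR with Random Features

Let $K(x,x')=E_\omega[\phi(x,\omega)\phi(x',\omega)]$. Given independent $\omega_1,\dots,\omega_M$, put $\boldsymbol\phi_M(x)=M^{-1/2}(\phi(x,\omega_l))_{l\le M}$. KQR-RF is $\hat f_\tau=\hat u^T\boldsymbol\phi_M$, where
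$$\hat u=\arg\min_u\ P_n\rho_\tau\big(y-u^T\boldsymbol\phi_M(x)\big)+\lambda u^Tu .$$
Exact KQR, written $M=\infty$, minimizes $P_n\rho_\tau(y-f)+\lambda\|f\|_K^2$.

### 2.3 Averaging and Crossing

Fix $B\ge1$. Draw $B$ independent sets of $M$ features, fit each on the whole sample, and let $\bar f_\tau$ be the average of the fits. Each member uses the same features at all levels. For a spacing $\delta>0$, the crossing probability at a new input is
$$\mathrm{Cr}_B(\tau)=\rho_{\mathcal X}\{x:\bar f_{\tau+\delta}(x)<\bar f_\tau(x)\}.$$

## 3. Theoretical Guarantee

**Assumption 3.1 (Design and capacity).** The input is $x=(x^{(j)})_{j\ge0}$, where $x^{(0)}=1$ and the other coordinates are independent standard normal. The kernel is $K(x,x')=\sum_j\mu_jx^{(j)}x'^{(j)}$, with $\mu_j>0$, $\sum_j\mu_j=1$ and $\mu_j\sim C_\mu j^{-1/\gamma}$ for some $\gamma\in(0,1)$.

The effective dimension at ridge $\lambda$ is then of order $\lambda^{-\gamma}$.

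**Assumption 3.2 (Random features).** We have $\omega=(j,a)$ and $\phi(x,\omega)=\sqrt a\,x^{(j)}$. The index $j$ has law $(\mu_j)$, and $a$ is independent and uniform on $[1/2,3/2]$.

Each feature is thus a random eigenfunction with a random amplitude, in analogy with a random Fourier mode.

**Assumption 3.3 (Source and noise).** We have $y=\sum_jf^\circ_jx^{(j)}+\varepsilon$, where $\sum_j\mu_j^{-2r}(f_j^\circ)^2<\infty$, $r\in(0,1]$ and $2r+\gamma>1$. The noise is independent of $x$, with distribution function $F$ and quantiles $q_\tau$. Its density $F'$ is bounded, and is positive and continuously differentiable near $[q_{\tau_-},q_{\tau_+}]$.

No moments of the noise are required, and $r<1/2$ is the agnostic case. Write $p_\tau=F'(q_\tau)$.

**Assumption 3.4 (Scaling).** Let $\lambda=n^{-1/(2r+\gamma)}$ and $\epsilon=\lambda^r$. As $n\to\infty$,
$$M\lambda\to m\in(0,\infty],\qquad \delta/\epsilon^2\to\delta_0\in[0,\infty).$$

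Here $\epsilon^2$ is of the order of the effective dimension divided by $n$. The case $\delta_0=0$ allows arbitrarily fine spacings.

**Definition 3.5 (Limiting constants).** Let $\Lambda(z)=1-Ee^{-za}$ and
$$\mathfrak n(u)=C_\mu^\gamma\,\Gamma(1-\gamma)\int_0^\infty e^{-z}\big[m\Lambda\big(z/(mu)\big)\big]^\gamma dz,$$
where the bracket means $z/u$ if $m=\infty$. With $u=2/p_\tau$, put
$$\gamma_\tau=-u\,\mathfrak n'(u)/\mathfrak n(u),\qquad c_\tau=\delta_0/\mathfrak n(u).$$
Let $h(v)=v^2-|v|^3/3$ for $|v|\le1$ and $h(v)=|v|-1/3$ otherwise. Put $h_t(v)=h(tv)/t^2$ and $h_0(v)=v^2$. Define $w_\tau>0$ by
$$w_\tau^2=(1-\gamma_\tau)\,E\,h_{c_\tau}(1+w_\tau Z).$$

If $m=\infty$, then $\gamma_\tau=\gamma$. Otherwise $0<\gamma_\tau<\gamma$, because $0<z\Lambda'(z)<\Lambda(z)$. Since $0\le h_t''\le2$, the right side of the last equation is a contraction in $w_\tau^2$, so the solution is unique. If $\delta_0=0$, then $w_\tau^2=(1-\gamma_\tau)/\gamma_\tau$.

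Assumptions 3.1–3.4 are in force from now on.

### 3.1 Learning Rates

For bounded, uniformly sampled features, Wang and Feng (2024) state the squared error rate $\epsilon^2\log^2n$. They require $M\gtrsim n^{1/(2r+\gamma)}$ for $r<1/2$ and $M\gtrsim n^{((2r-1)\gamma+1)/(2r+\gamma)}$ for $r\ge1/2$. Our features are unbounded, so we prove the rate directly.

**Proposition 3.6 (Accuracy).** For each $\tau$, $\|\bar f_\tau-f_\tau^*\|=O_P(\epsilon)$. If $m=\infty$, the distance from $\bar f_\tau$ to exact KQR is $o_P(\epsilon)$.

### 3.2 Crossing of a Single Fit

**Theorem 3.7 (One model).** For KQR-RF, and for exact KQR with $m=\infty$, we have $\mathrm{Cr}_1(\tau)\to\Phi(-1/w_\tau)$ in probability for each $\tau$.

At fine spacings the limit is at least $\Phi(-\sqrt{\gamma/(1-\gamma)})$, with equality exactly when $m=\infty$. Adding features to one model cannot lower this floor. The corresponding variance $w_\tau^2=1/\gamma-1$ also appears in tempered overfitting of kernel interpolation (Mallinar et al., 2022).

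### 3.3 Refined Analysis: Beyond a Single Draw

Put $M^*=1/(\lambda\epsilon^2)=n^{(1+2r)/(2r+\gamma)}$.

**Theorem 3.8 (Averaged models).** Fix $B\ge1$.

1. If $M/M^*\to0$, then $\mathrm{Cr}_B(\tau)\to\Phi(-\sqrt B/w_\tau)$.
2. If $M/(M^*\log n)\to\infty$, then $\mathrm{Cr}_B(\tau)\to\Phi(-1/w_\tau)$.

Both limits hold in probability in $L^1[\tau_-,\tau_+]$. If $\delta_0>0$, they also hold at each fixed $\tau$.

**Corollary 3.9 (Fine spacings).** If $n^{1/(2r+\gamma)}\ll M\ll M^*$ and $\delta\ll\epsilon^2$, then
$$\mathrm{Cr}_B\to\Phi\Big(-\sqrt{\tfrac{B\gamma}{1-\gamma}}\Big)\le\tfrac12\exp\Big(-\tfrac{B\gamma}{2(1-\gamma)}\Big).$$

This limit does not depend on the level, the target or the noise law. For $\gamma=1/2$, exact KQR crosses on 15.9% of inputs in the limit. Four averaged fits cross on 2.3%, and nine on 0.13%. Both feature budgets quoted in Section 3.1 fall under part 1 of Theorem 3.8.

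*Remark 3.10.* The proof also shows that $(\bar f_{\tau+\delta}-\bar f_\tau)/\delta$ estimates the sparsity $1/p_\tau$ with limiting relative $L^2$ error $w_\tau/\sqrt B$ in case 1, and $w_\tau$ in case 2.

*Remark 3.11.* Heuristically, redrawing the features moves the fit by $\epsilon/\sqrt{M\lambda}$, while a move of order $\epsilon^2$ replaces the interpolated observations. These sizes agree at $M=M^*$. Below this width, averaging acts like smoothing the check loss.

## 4. Comparisons to Related Work

| Result | Setting | Conclusion |
|---|---|---|
| Jacot et al. (2020) | Least squares | The averaged fit is close to a kernel ridge fit |
| Ruben et al. (2024) | Least squares | Pooling has optimal risk no larger than averaging |
| Portnoy (2012) | Check loss, fixed dimension | Normal increments at spacings $n^{-b}$, $b<1$ |
| Wang and Feng (2024) | KQR-RF, one level | Learning rates |
| **Theorem 3.7** | KQR or one KQR-RF fit | Crossing $\Phi(-1/w_\tau)$ |
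| **Theorem 3.8** | $B$ averaged fits | Crossing $\Phi(-\sqrt B/w_\tau)$ below width $M^*$ |

The proof has three parts.

**The observations near the fit.** We show that these observations behave like an independent Gaussian sample, up to a subexponential change of measure. We start from a finite-sample density of the type introduced by Koenker and Bassett (1978). Portnoy (2012) combines that density with the Cauchy–Binet formula in fixed dimension.

**Distances between nearby fits.** We then apply Gordon's inequality to the difference of two fits. The idea of analyzing a second optimization problem given the first appears in Celentano and Montanari (2021).

**From small perturbations to independent draws.** Independent members are too far apart for this local analysis. By Jensen's inequality, it suffices to show that a very small resampling of the features already decorrelates the increments. This monotonicity principle is familiar from the study of chaos (Chatterjee, 2014).

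## 5. Conclusion

For the check loss, an average of random feature fits can have the accuracy of exact KQR and cross much less often. Making the members too wide destroys the gain. The results are proved for Gaussian designs, fixed $B$ and features with continuous amplitudes. We do not treat general designs or the window $M^*\lesssim M\lesssim M^*\log n$.

## Appendix A. Proofs of the Main Results

### A.1 Notation and Regular Weights

Identify $f=\sum_jf_jx^{(j)}$ with its coefficient sequence, and put $f_\perp=f-f_0$. Products of sequences are coordinatewise. For nonnegative weights $\nu$, let $\|f\|_\nu^2=\sum_jf_j^2/\nu_j$, with $f_j=0$ required where $\nu_j=0$.

Let $\hat f_\tau^\nu$ minimize $P_n\rho_\tau(y-f)+\lambda\|f\|_\nu^2$. Exact KQR has $\nu=\mu$, and KQR-RF has $\nu_j=M^{-1}\sum_{l:j_l=j}a_l$.

The level $\tau$ may depend on $n$, provided it converges to a point of $[\tau_-,\tau_+]$. Write $q=q_\tau$, $p=p_\tau$, $f^*=f_\tau^*$ and
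$$\bar\lambda=\frac{2\lambda}p,\quad s_j=\frac{\nu_j}{\nu_j+\bar\lambda},\quad N=\mathfrak n(2/p)\lambda^{-\gamma},\quad \chi=\frac N{np},\quad\theta=1-\gamma_\tau .$$
Then $\|f\|_s^2=\|f\|^2+\bar\lambda\|f\|_\nu^2$. Also $N\asymp n\epsilon^2$, $\chi\asymp\epsilon^2$ and $\log n=o(N)$.

Call a deterministic sequence of weight vectors *regular* if $\nu_0\ge\mu_0/2$, $\sum_j\nu_j\le3/2$, $\|(1-s)f^*\|=O(\epsilon)$, and
$$\lambda^\gamma\sum_j\frac{\nu_j}{\nu_j+u\lambda}\to\mathfrak n(u)\quad\text{for all }u>0.\tag{1}$$
These functions of $u$ are convex, so they and their derivatives converge locally uniformly. Hence $\sum_js_j\sim N$ and $\sum_js_j^2\sim\theta N$.

**Lemma A.1.** The weights $\mu$ are regular with $m=\infty$. The random feature weights satisfy the regularity conditions in probability. For fixed $k\ge1$ they also satisfy
$$E\frac1{(\nu_j+\lambda)^k}\le\frac C{(\mu_j+\lambda)^k},\qquad E\frac{(\nu_j-\mu_j)^2}{(\nu_j+\lambda)^k}\le\frac{C\mu_j}{M(\mu_j+\lambda)^k}.\tag{2}$$

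*Proof.* We have $\mathrm{Var}(\nu_j)\le C\mu_j/M$. This gives (2) when $\mu_j\le\lambda$, and handles the event $\nu_j\ge\mu_j/4$ in general. The complementary event has probability at most $e^{-M\mu_j/8}$, which suffices because $M\lambda\gtrsim1$.

By (2), $E(1-s_j)^2\mu_j^{2r}\le C\lambda^{2r}$. The source condition therefore gives $\|(1-s)f^*\|=O_P(\epsilon)$. The conditions on $\nu_0$ and $\sum_j\nu_j$ are immediate.

For (1), use
$$\frac{\nu_j}{\nu_j+u\lambda}=\int_0^\infty e^{-z}\big(1-e^{-z\nu_j/(u\lambda)}\big)dz,\qquad Ee^{-z\nu_j}=\big(1-\mu_j\Lambda(z/M)\big)^M .$$
A Riemann sum gives $\sum_j[1-(1-\mu_j\Lambda)^M]\sim\Gamma(1-\gamma)(C_\mu M\Lambda)^\gamma$ as $M\Lambda\to\infty$. This sum is always at most $C(M\Lambda)^\gamma$. Dominated convergence proves (1) in expectation, and the same computation applies to $\mu$.

Deleting one feature lowers the sum in (1) by at most one. By concavity, these decrements total at most the sum itself. The Efron–Stein inequality thus bounds the variance of the sum by its mean. ∎

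The features are independent of the data. We may therefore condition on them and prove our limits for regular deterministic weights.

### A.2 First-Order Expansion

Put $\psi_i^*=\tau-1\{\varepsilon_i\le q\}$ and $Y_j^*=f_j^*+P_n[\psi^*x^{(j)}]/p$.

**Lemma A.2.** For regular weights, $\hat f=\hat f_\tau^\nu$ satisfies
$$\|\hat f-sY^*\|_s=o_P(\epsilon),\qquad\max_i|(\hat f-f^*)(x_i)|=o_P(1).$$
Moreover, $\|\hat f-sf^*\|_s\le C\epsilon$ with probability tending to one.

*Proof.* Fix $R$, consider $\|f-sf^*\|_s\le R\epsilon$, and put $\Delta=f-f^*$. Up to a constant factor, $\Delta/\epsilon$ lies in a class covered by Lemma B.1. We have
$$P_n\rho_\tau(y-f)=\text{const}-P_n[\psi^*\Delta]+P_n\mathcal R,$$
where $\mathcal R=|\Delta-(\varepsilon-q)|\,1\{\varepsilon-q\text{ lies between }0\text{ and }\Delta\}$.

Split $\mathcal R$ according to whether $|\varepsilon-q|\le\eta$. The first part has mean $p\|\Delta\|^2/2+o(\epsilon^2)$. It is 1-Lipschitz in $\Delta$, so symmetrization and contraction bound its expected uniform fluctuation by $C\epsilon\sqrt{\eta N/n}\le C\sqrt\eta\,\epsilon^2$. The second part contributes at most $\eta^{-1}P_n[\Delta^21\{|\Delta|>\eta\}]$, which is $o_P(\epsilon^2)$ by Lemma B.1(c).

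Letting $\eta\downarrow0$, the penalized objective equals
$$\text{const}+\tfrac p2\|f-sY^*\|_s^2+o_P(\epsilon^2)$$
uniformly on the ball. Given the noise, the variables $Y_j^*-f_j^*$, $j\ge1$, are independent centered normals of variance $O(1/n)$. Thus $\|sY^*-sf^*\|_s\le C\epsilon$ with probability tending to one. Taking $R>C$ and using convexity proves the first and last claims.

Let $\hat f^{-i}$ be the fit with the $i$th loss term deleted. With probability tending to one, all diagonal kernel values are $O(\log n)$. Strong convexity then gives $\|\hat f-\hat f^{-i}\|_\nu\le C\sqrt{\log n}/(\lambda n)$. The variable $(\hat f^{-i}-f^*)(x_i)$ is Gaussian given the other observations. A union bound yields
$$\max_i|(\hat f-f^*)(x_i)|=O_P\big(\epsilon\sqrt{\log n}+\log n/(\lambda n)\big).$$
This tends to zero because $2r+\gamma>1$. ∎

*Proof of Proposition 3.6.* The first claim follows from Lemma A.2 and regularity. For the second, let $s$ and $s'$ correspond to $\mu$ and to the random weights. By (2),
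$$E\|(s'-s)Y^*\|^2\le\frac CM\sum_j\frac{\mu_j\lambda^2\,(f_j^{*2}+1/n)}{(\mu_j+\lambda)^4}\le\frac{C\epsilon^2}{M\lambda}.$$
Apply Lemma A.2 to both fits. ∎

### A.3 The Observations Near the Fit

Let $e_i=y_i-\hat f(x_i)$. The optimality conditions are
$$2\lambda\hat f_j=\nu_jP_n[\psi x^{(j)}],\qquad\psi_i=\tau-b_i,\tag{3}$$
where $b_i=1$ if $e_i<0$, $b_i=0$ if $e_i>0$, and $b_i\in[0,1]$ otherwise.

Put $z_i=b_i-e_i/\chi$. If $[z]$ denotes the projection onto $[0,1]$, then $b_i=[z_i]$. For fixed $A\ge1$, define
$$\mathcal Z=[-A(1-\tau),\,1+A\tau],\quad I=\{i:z_i\in\mathcal Z\},\quad\mathcal C=\{(x_i,z_i):i\in I\}.$$

We compare $\mathcal C$ with a reference law $Q$. Under $Q$, the number of points in $[0,1]$ is a sum of independent Bernoulli$(s_j)$ variables. The number in $\mathcal Z\setminus[0,1]$ is an independent Poisson$(AN)$ variable. Positions are independent and uniform within each part, and all inputs are independent draws from $\rho_{\mathcal X}$.

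**Lemma A.3.** For regular weights there are events $\mathcal G_n$ of probability tending to one such that, uniformly over sets $\mathcal B$ of configurations,
$$P(\mathcal G_n,\ \mathcal C\in\mathcal B)\le e^{o(N)}Q(\mathcal B)^{1/2}.$$
Let $\mathcal F$ be generated by $(x_i,b_i)_{i\le n}$, $I$ and $(z_i)_{i\in I}$. With probability tending to one, each $z_i$ with $i\notin I$ has conditional density at most $C\chi$ given $\mathcal F$, where $C$ does not depend on $A$.

*Proof.* **Step 1: the exact density.** Put $\ell=2\lambda n$, let $\mathbf K$ be the Gram matrix for the weights $\nu$, and let $S=\{i:e_i=0\}$. Given the inputs, (3) expresses the responses as
$$y=\mathbf K\psi(z)/\ell+e(z).$$
This map is onto and piecewise affine, with absolute Jacobian $\det(\mathbf K_{SS}/\ell)\chi^{n-|S|}$. Cell boundaries and cells with zero Jacobian have null image. Elsewhere the preimage is unique, because the fit is unique and $\mathbf K_{SS}$ is invertible.

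Write $\Delta=\hat f-f^*$ and note that $\ell\chi=\bar\lambda N$. The density of $z$ given the inputs is
$$\det\Big(\frac{\mathbf K_{SS}}{\bar\lambda N}\Big)\prod_{i=1}^n\chi F'\big(q+\Delta(x_i)+e_i\big).\tag{4}$$
For $i\notin I$, $\Delta$ depends on $z_i$ only through $b_i$. Integrating out $z_i$ with $b_i$ fixed gives the factor $F_{b_i}(t_i)$, where
$$F_1(t)=F(q+t),\quad F_0=1-F_1,\quad t_i=\Delta(x_i)+A\chi(1-\tau-b_i).$$
By Lemma A.2 these factors are bounded below with probability tending to one. This proves the second assertion.

**Step 2: expanding the product.** Let $\mathcal G_n$ be an event on which Lemmas A.2 and B.1 hold with deterministic error bounds. An index with $i\in I$ or $\psi_i\ne\psi_i^*$ then has $|\varepsilon_i-q|=o(1)$. We may thus require on $\mathcal G_n$ that there are $o(n)$ such indices, and that
$$V:=\sum_{i\notin I}\psi_i^2\sim nV_0,\qquad V_0=\tau(1-\tau).$$
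By Lemma B.1(a), the exceptional indices contribute $o(N)$ to $\sum_i\Delta(x_i)^2=O(N)$.

Direct differentiation gives
$$(\log F_b)'(0)=-\frac{p(\tau-b)}{V_0},\qquad\sum_{b=0}^1F_b(0)(\log F_b)''(0)=-\frac{p^2}{V_0}.$$
Also $(\tau-b)(1-\tau-b)=V_0$ for $b\in\{0,1\}$. Put $\kappa=pV/V_0\sim np$. Taylor expansion and Lemma B.1(b) give, on $\mathcal G_n$,
$$\sum_{i\notin I}\log\frac{F_{b_i}(t_i)}{F_{b_i}(0)}=-AN-\frac\kappa V\sum_{i\notin I}\psi_i\Delta(x_i)-\frac{\kappa^2}{2V}\|\Delta\|^2+o(N).\tag{5}$$
Each factor of (4) with $i\in I$ equals $(N/n)e^{o(1)}$.

Put $X_j=\sum_{i\notin I}\psi_ix_i^{(j)}$. By (3), $X_0=O(\lambda n+|I|)$. Since $\lambda\le\epsilon$, we have $X_0=o(n)$ and $X_0^2/n=O(N+|I|)$.

The estimates on $|I|$, $V$, $X_0$, the factors in $I$ and (5) are $\mathcal F$-measurable. When integrating (4), we replace $\mathcal G_n$ by the larger event that they hold.

**Step 3: integrating the other observations.** Fix $I$, the observations in it, and $(b_i)_{i\notin I}$. Under the product law of the remaining inputs, the $X_j$, $j\ge1$, are independent $N(0,V)$. Moreover, $\Delta_j$ equals $\nu_jX_j/\ell$ plus a fixed number. The two middle terms of (5) sum to
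$$\sum_{j\ge0}\frac{X_j^2-(X_j+\kappa\Delta_j)^2}{2V}.$$
For $j\ge1$, the exponential of the $j$th term has expectation exactly $(1+\kappa\nu_j/\ell)^{-1}$. By Fatou's lemma and $\log n=o(N)$, these coordinates together contribute at most
$$e^{o(N)}\prod_{j\ge0}(1+\nu_j/\bar\lambda)^{-1}.$$

The term $j=0$ is at most $X_0^2/(2V)$. Under the weights $\prod_{i\notin I}F_{b_i}(0)$, $X_0$ is a centered binomial variable up to sign. Chernoff's bound gives each admissible value probability at most $\exp(-(1+o(1))X_0^2/(2nV_0))$. Summing over at most $n+1$ values contributes $e^{o(N+|I|)}$.

There are at most $n^k/k!$ sets $I$ of size $k$. Hence, on $\mathcal G_n$, the density of an ordered configuration of $k$ points, with respect to $(\rho_{\mathcal X}\otimes dz)^{\otimes k}$, is at most
$$e^{o(N+k)}\,\frac{N^ke^{-AN}}{k!}\,\frac{\det(\mathbf K_{SS}/(\bar\lambda N))}{\prod_j(1+\nu_j/\bar\lambda)}.\tag{6}$$

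**Step 4: removing the determinant.** Let $l=|S|$ and $\nu_T=\prod_{j\in T}\nu_j$. The ratio of (6) to the density under $Q$ is $e^{o(N+k)}\mathcal D$, where
$$\mathcal D=\frac{\det\mathbf K_{SS}}{l!\sum_{|T|=l}\nu_T}.$$
By Cauchy–Binet, $\mathcal D$ is a convex combination of the variables $\det\big((x_i^{(j)})_{i\in S,j\in T}\big)^2/l!$. Under $Q$, each is a product of independent normalized chi-square variables with $1,\dots,l$ degrees of freedom. If $0\in T$, the last factor is replaced by one. Therefore $E_Q[\mathcal D^2\mid k,l]\le(l+1)(l+2)/2$.

Since $E_Qe^{zk}\le\exp(C_AN(e^z-1))$ for $z\geq0$, we get $E_Q[e^{o(N+k)}\mathcal D^2]\le e^{o(N)}$. Cauchy–Schwarz completes the proof. ∎

In particular, $|I|=O_P(N)$.

### A.4 The Local Perturbation Law

We compare the *base* fit $\hat f=\hat f_\tau^\nu$ with a *target* fit $\hat f_{\tau'}^{\nu'}$. Both weight sequences are regular with the same $\mathfrak n$, and $s_j'=\nu_j'/(\nu_j'+\bar\lambda)$. Suppose $\tau'-\tau=ctN/n$, where $c$ is bounded and $0<t\le1$.

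Put $Y_j=\hat f_j+P_n[\psi x^{(j)}]/p$. By (3), $\hat f=sY$ and $P_n[\psi x^{(j)}]=p(1-s_j)Y_j$. Define $d$ and $\hat g$ by
$$d=\frac{(s'-s)Y}{t\chi},\qquad\hat f_{\tau'}^{\nu'}-\hat f=t\chi\,(d+\hat g).$$
Let $\zeta=z-[z]$ and $\beta(z,v)=(\zeta+v)_+-\zeta_+-[z]v\ge0$. For any number $v$,
$$\rho_{\tau'}(e_i-\chi v)-\rho_{\tau'}(e_i)=\chi\beta(z_i,v)-\chi(\psi_i+\tau'-\tau)v .$$
Substitute $f=s'Y+t\chi g$ in the target objective and divide by $pt^2\chi^2$. It follows that $\hat g$ minimizes
$$G(g)=\frac1{Nt^2}\sum_{i=1}^n\beta\big(z_i,t(d+g)(x_i)\big)-\langle d,g\rangle-cP_ng+\frac{\bar\lambda}2\|g\|_{\nu'}^2 .$$

For $\varsigma\ge0$, define $\sigma(c,\varsigma)\ge0$ by
$$\sigma^2=E\,h_t\big(c+\sqrt{\varsigma^2+\theta\sigma^2}\,Z\big).\tag{7}$$
The right side is $\theta$-Lipschitz in $\sigma^2$, so the solution is unique.

**Proposition A.4.** Assume one of the following:

- (a) $\nu'=\nu$, so that $d=0$.
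- (b) $t=1$, $\|d\|=O_P(1)$, and $d$ is supported on a deterministic set of $o(N)$ indices $j\ge1$.
- (c) $t=1$, and $\|d\|^2+P_nd^2+N^{-1}\sum_{i\in I}d(x_i)^2=o_P(1)$ for every $A$.

Let $\sigma=\sigma(c,\|d\|)$ and take any deterministic weights $0\le\upsilon_j\le1/s_j'$. Then, up to $o_P(1)$,
$$\hat g_0=c,\qquad\|(d+\hat g)_\perp\|^2=\|d\|^2+\theta\sigma^2,\qquad\sum_{j\ge1}\upsilon_j\hat g_j^2=\frac{\sigma^2}N\sum_{j\ge1}\upsilon_js_j'^2.\tag{8}$$
Also $P_n\hat g=c+o_P(1)$.

*Proof.* We may restrict to bounded $\|d\|$. Fix $R$ exceeding $|c|+\sigma+2$ on this range, and let $\mathcal K=\{g:\|g\|_{s'}\le R\}$. Obtain $G_I$ from $G$ by keeping only the terms $i\in I$ and replacing $P_ng$ with $g_0$. Put $G^*=(\|d\|^2-c^2)/2$.

Call $g$ *$\eta$-good* if it satisfies (8) with errors below $\eta$ and $\|g_\perp\|_{s'}<\sigma+\eta$. We claim that for every small $\eta>0$ there is $\eta'>0$ such that, for all large $A$, with probability tending to one,
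$$\min_{\mathcal K}G_I\le G^*+\eta',\qquad G_I(g)\ge G^*+3\eta'\ \text{ for all }g\in\mathcal K\text{ that are not }\eta\text{-good}.\tag{9}$$

**Step 1: scalar identities.** Let $\mathcal A_z=\{\alpha:[z]+t\alpha\in[0,1]\}$. Then
$$t^{-2}\beta(z,tv)=\max_{\alpha\in\mathcal A_z}\alpha(v+\zeta/t).$$
The function $\alpha(v+\zeta/t)-\alpha^2/2$ is maximized on $\mathcal A_z$ by $\alpha^*(z,v)=([z+tv]-[z])/t$. Its maximum is $H(z,v)=\int_0^v\alpha^*(z,u)\,du$.

We have $|\alpha^*|\le|v|$, and $\alpha^*$ vanishes when $z$ is farther than $|v|$ from $[0,1]$. Integrating this trapezoid in $z$ gives
$$\int_{\mathbb R}H(z,v)\,dz=\frac{v^2}2,\qquad\int_{\mathbb R}\alpha^*(z,v)^2dz=h_t(v).\tag{10}$$

**Step 2: the auxiliary problem.** Work under $Q$ with a deterministic $d$ satisfying $d_0=0$, and condition on the $z_i$. Lemma B.2 compares $G_I$ with
$$\tilde G(g)=\max_{\alpha_i\in\mathcal A_{z_i}}\frac1N\Big[\sum_{i\in I}\alpha_i(v_i+\zeta_i/t)+\|\alpha\|\langle Z',d+g_\perp\rangle\Big]-\langle d,g\rangle-cg_0+\frac{\bar\lambda}2\|g\|_{\nu'}^2 .$$
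Here $v_i=g_0+wZ_i$, $w=\|d+g_\perp\|$, and all $Z_i,Z_j'$ are independent standard normals. Put $U_j=s_j'Z_j'/\sqrt N$ for $j\ge1$, and $\sigma_g^2=Eh_t(g_0+wZ)$.

Below, $\approx$ means equality within any prescribed tolerance, uniformly on $\mathcal K$, once $A$ is large, outside an event of probability $e^{-c'N}$ for some $c'>0$. The $z_i$ have intensity $N(1+o(1))$ on $\mathcal Z$. By (10), with $\alpha_i^*=\alpha^*(z_i,v_i)$,
$$\frac1N\sum_{i\in I}H(z_i,v_i)\approx\frac{g_0^2+w^2}2,\qquad\frac{\|\alpha^*\|^2}N\approx\sigma_g^2 .$$
Indeed, the summands and their Lipschitz constants in $(g_0,w)$ are at most $C(1+Z_i^2)$, uniformly in $t$. Chernoff's bound for the counts, Bernstein's inequality and a finite net give the claim. Gaussian concentration also gives
$$\|U\|_{s'}^2\approx1,\quad\|U\|^2\approx\theta,\quad\sum_j\upsilon_jU_j^2\approx\frac1N\sum_j\upsilon_js_j'^2,\quad\langle U,d\rangle\approx0,\quad\frac{\langle Z',d\rangle}{\sqrt N}\approx0 .$$

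Evaluate the auxiliary objective at $\alpha=\alpha^*$ and complete the square. Its value is
$$\approx G^*+\tfrac12(g_0-c)^2+\tfrac12\|g_\perp+\sigma_gU\|_{s'}^2 .\tag{11}$$
If both squares are small, then $g_0$ is near $c$ and $w^2$ is near $\|d\|^2+\theta\sigma_g^2$. Thus $\sigma_g^2$ nearly solves the contraction (7), and $g$ is $\eta$-good. This proves the second half of (9) for $\tilde G$, with room to spare and with $\eta'$ independent of $A$.

**Step 3: the matching upper bound.** Take $g_0=c$ and $g_\perp=-uU$, with $u$ a real number near $\sigma$. Then
$$\frac{\|\alpha^*\|+\langle Z',d+g_\perp\rangle}{\sqrt N}\approx\Big(Eh_t\big(c+\sqrt{\|d\|^2+\theta u^2}\,Z\big)\Big)^{1/2}-u .$$
The right side is positive for $u<\sigma$ and negative for $u>\sigma$. By the contraction property, it is bounded away from zero at any fixed distance from $\sigma$. The left side is continuous, so it vanishes at some $u\approx\sigma$.

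At this point every feasible $\alpha$ satisfies
$$\sum_i\alpha_i(v_i+\zeta_i/t)-\|\alpha\|\|\alpha^*\|\le\sum_i\alpha_i(v_i+\zeta_i/t-\alpha_i^*)\le\sum_i\alpha_i^*(v_i+\zeta_i/t-\alpha_i^*).$$
The last step is the first-order condition for $\alpha_i^*$. Hence $\alpha^*$ attains the maximum, and (11) gives $\tilde G(g)\approx G^*$. By Lemma B.2, (9) holds outside $Q$-probability $Ce^{-c'N}$, uniformly over bounded deterministic $d$.

**Step 4: transfer to the data.** In case (a), Lemma A.3 now gives (9). When $t=1$, replacing $d$ by $d'$ changes $G_I$ on $\mathcal K$ by at most
$$N^{-1}\sum_{i\in I}|(d-d')(x_i)|+R\|d-d'\| .$$
This reduces case (c) to $d=0$. In case (b), this bound is at most $C_A\|d-d'\|$ on the whole subspace, outside an event of exponentially small $Q$-probability. A net of fixed mesh in a ball of that subspace has $e^{o(N)}$ points. A union bound, with smaller tolerances at the net points, proves (9) simultaneously for all such $d$. Lemma A.3 applies again.

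**Step 5: the remaining observations.** By Lemma B.1(b), $P_ng=g_0+o_P(1)$ uniformly on $\mathcal K$. Since $\beta\ge0$, we get $G\ge G_I-o_P(1)$ there.

Let $g^I$ minimize $G_I$ on $\mathcal K$, and put $u=d+g^I$, which is $\mathcal F$-measurable. For $i\notin I$ we have $|\zeta_i|\ge A':=A\min(\tau,1-\tau)$ and $\beta(z_i,v)\le(|v|-|\zeta_i|)_+$. The density bound of Lemma A.3 gives
$$E\Big[\frac1{Nt^2}\sum_{i\notin I}\beta(z_i,tu(x_i))\,\Big|\,\mathcal F\Big]\le C\,P_n\big[u^21\{|u|>A'\}\big].$$
This tends to zero in probability as $n\to\infty$ and then $A\to\infty$. Here we use Lemma B.1(c), together with $P_nd^2=o_P(1)$ in case (c).

Thus $G(g^I)\le G^*+2\eta'$ with probability arbitrarily close to one. By (9), the minimizer of $G$ on $\mathcal K$ is then $\eta$-good. It is interior to $\mathcal K$, so by convexity it equals $\hat g$. ∎

### A.5 Proofs of Theorems 3.7 and 3.8

For one fit, define the normalized increment $D=p(\hat f_{\tau+\delta}-\hat f_\tau)/\delta$.

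*Proof of Theorem 3.7.* Apply Proposition A.4(a), taking $(t,c)=(1,n\delta/N)$ if $\delta_0>0$ and $(t,c)=(n\delta/N,1)$ if $\delta_0=0$. Comparing (7) with Definition 3.5 gives
$$D_0\to1,\qquad\|D_\perp\|\to w_\tau\tag{12}$$
in probability. At a new input, $D(x)$ is normal with mean $D_0$ and standard deviation $\|D_\perp\|$. ∎

*Proof of Theorem 3.8.* Let $D^1,D^2$ belong to two members. By (12), it suffices to show that $\langle D_\perp^1,D_\perp^2\rangle\to0$ in part 1 and $\|D^1-D^2\|\to0$ in part 2. Steps 1–3 assume $\delta_0>0$ and use $t=1$.

**Step 1: a small resampling.** Suppose $M/M^*\to0$. Let $M_j$ count the features with index $j$, and put
$$\mathcal J=\{j\in[N,2N]:C_0^{-1}\le M_j/(M\lambda)\le C_0\}.$$
For large fixed $C_0$, its size has mean of order $N$. It is a difference of two monotone counts, each of variance $O(N)$ by negative association. Thus $|\mathcal J|\asymp N$ with probability tending to one. On $\mathcal J$ we have $\nu_j\asymp\lambda$.

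Choose integers $k\to\infty$ with $NM/M^*\ll k\ll N$. Let $J$ be a uniformly random $k$-subset of $\mathcal J$, or empty if $|\mathcal J|<k$. Fix $L\ge1$ and partition $\mathbb R$ into cells of length $\varrho=L\lambda\epsilon\sqrt{N/k}$.

Let $\mathcal H$ record the counts, the set $J$, the weights outside $J$, and the cell of each weight in $J$. Let $\nu,\nu'$ be conditionally independent copies of the weights given $\mathcal H$, with increments $D,D'$.

Set any $D_\perp$ of norm exceeding $w_\tau+1$ to zero. By (12), this happens with vanishing probability. Given the data, Jensen's inequality applied to $D_\perp\otimes D_\perp$ yields
$$E\langle D_\perp^1,D_\perp^2\rangle^2\le E\langle D_\perp,D'_\perp\rangle^2 .\tag{13}$$

We next find the size of the resampling. Put
$$Y_j^\circ=P_n[\psi^*x^{(j)}]/p,\qquad\varsigma=\|(s'-s)Y^\circ\|/\chi .$$
Given the counts, the weights are independent. For $j\in J$, $\nu_j$ is a sum of uniform variables, so it has a unimodal density bounded by $C\sqrt{M/\lambda}$. Its total variation distance from its histogram on the cells is at most $C\varrho\sqrt{M/\lambda}\to0$.

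Consequently $|\nu_j'-\nu_j|\le\varrho$ throughout $J$, and with probability tending to one it exceeds $\varrho/4$ on a fixed positive fraction of $J$. Also $|s_j'-s_j|\asymp|\nu_j'-\nu_j|/\lambda$. Given the noise, the $Y_j^\circ$ are independent normals of variance $\asymp1/n$. Hence, with probability tending to one,
$$\varsigma^2\asymp\frac{k\varrho^2}{\lambda^2n\chi^2}\asymp L^2,\tag{14}$$
with constants independent of $L$.

**Step 2: polarization.** Consider the four fits with weights $\nu$ or $\nu'$ and level $\tau$ or $\tau+\delta$. For each of them,
$$\sum_{j\in\mathcal J}(Y_j-Y_j^\circ)^2=o_P(\epsilon^2).$$
This follows from Lemma A.2, since $s_j\asymp1$ on $\mathcal J$ and $\sum_{j\ge N}f_j^{*2}=o(\epsilon^2)$. Changing the level in $Y^\circ$ contributes $o(N/n)$ in expectation.

Given the counts, $J$ is independent of each single fit. The same sum over $J$ is therefore $o_P(k\epsilon^2/N)$. Using $|s_j'-s_j|\le C\varrho/\lambda$, we obtain $\|d\|=\varsigma+o_P(1)$ whenever one of these fits is the base and the target has the other weights. Proposition A.4(b) applies to all four such pairs.

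Use the identity
$$2\langle f_+-f,f_+'-f'\rangle=\|f_+-f'\|^2+\|f-f_+'\|^2-\|f_+-f_+'\|^2-\|f-f'\|^2$$
for the nonconstant parts of the fits. With $c=n\delta/N$, (8) gives
$$\langle D_\perp,D_\perp'\rangle=\frac\theta{c^2}\big[\sigma(c,\varsigma)^2-\sigma(0,\varsigma)^2\big]+o_P(1).$$
The function $h$ is even and convex, with $\int h''=2$. For $w\ge\varsigma$, it follows that
$$|Eh(c+wZ)-Eh(wZ)|\le\frac{c^2}{\sqrt{2\pi}\,\varsigma}.$$
By the contraction (7) and then (14),
$$|\langle D_\perp,D_\perp'\rangle|\le\frac{\theta}{(1-\theta)\sqrt{2\pi}\,\varsigma}+o_P(1)\le\frac CL+o_P(1).$$
Insert this in (13) and let $L\to\infty$. This proves part 1 for $\delta_0>0$.

**Step 3: wide members.** Suppose $M/(M^*\log n)\to\infty$. Take exact KQR as the base and one member at the same level as the target. Then $Y$ and $I$ are independent of the features. Put $\xi_j=\mu_j\lambda^2Y_j^2/(\mu_j+\lambda)^4$. By Lemma A.2,
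$$\sum_j\xi_j\le C\sum_j\frac{(1-s_j)^2\hat f_j^2}{\mu_j}\le C\|\hat f-sf^*\|_\mu^2+\frac C\lambda\|(1-s)f^*\|^2=O_P(\epsilon^2/\lambda).$$
Let $\bar d=E_\omega d$. Deleting one feature changes one coordinate of $d$. Efron–Stein and (2), which also holds with one feature deleted, give
$$E_\omega\big[(d-\bar d)(x)^2\big]\le\frac C{M\chi^2}\sum_j\xi_j(x^{(j)})^2 .$$
Its integral over $x$ is $O_P(M^*/M)$.

With probability tending to one, $(x_i^{(j)})^2\le C\log(n(j+1))$ for all $i,j$. For large fixed $C_1$, indices $j>n^{C_1}$ contribute negligibly, since there $|Y_j|\le C\max_i|x_i^{(j)}|$ and $\mu_j$ decays polynomially. The last display is thus $O_P(M^*\log n/M)$ uniformly over sample points.

The linear term of $s_j'-s_j$ in $\nu_j'-\mu_j$ has mean zero. By (2),
$$|Es_j'-s_j|\le\frac{C\lambda\mu_j}{M(\mu_j+\lambda)^3},\qquad\text{so}\qquad\|\bar d\|_s^2=O_P\Big(\frac{M^*}{M^2\lambda}\Big).$$
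Together with Lemma B.1(a) and $|I|=O_P(N)$, these bounds verify condition (c) of Proposition A.4. Since $\sigma(0,0)=0$, each member is within $o_P(\chi)$ of exact KQR. Apply this at both levels and use $\delta\asymp\chi$. Part 2 follows for $\delta_0>0$.

**Step 4: fine spacings.** Now let $\delta_0=0$. Fix $\eta>0$ and put $k=\lceil\eta\epsilon^2/\delta\rceil$. For one member, let
$$D^{(i)}=p\big(\hat f_{\tau+(i+1)\delta}-\hat f_{\tau+i\delta}\big)/\delta,\qquad\bar D=\frac1k\sum_{i<k}D^{(i)} .$$
Then $\bar D$ is the normalized increment at spacing $k\delta$, to which Steps 1–3 apply. Write $w(\eta)$ for the corresponding value of $w_\tau$.

Subtract the conditions (3) at adjacent levels and use monotonicity of the subgradient. This gives $\bar\lambda\|D^{(i)}\|_\nu^2\le P_nD^{(i)}$. Applying (8) with $\upsilon_j=\bar\lambda/\nu_j$, we get
$$\frac1k\sum_{i<k}\bar\lambda\|D^{(i)}-\bar D\|_\nu^2\le P_n\bar D-\bar\lambda\|\bar D\|_\nu^2=1-\frac{1-\theta}\theta w(\eta)^2+o_P(1).\tag{15}$$
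The limit on the right tends to zero as $\eta\downarrow0$.

Choose $i$ uniformly and fix a large $u$. On coordinates with $\nu_j\le u\bar\lambda$, the squared $L^2$ norm is at most $u\bar\lambda\|\cdot\|_\nu^2$, so (15) controls $D^{(i)}-\bar D$ there. By (1), there are at most $Cu^{-\gamma}N$ other coordinates. By (8), the squared norms of $D_\perp^{(i)}$ and $\bar D_\perp$ on them are at most $Cu^{-\gamma}+o_P(1)$. Both intercepts tend to one.

Letting $n\to\infty$, then $\eta\downarrow0$, then $u\to\infty$ shows that $\|D^{(i)}-\bar D\|$ is arbitrarily small in probability. The conclusions of Steps 2 and 3 therefore pass to the level $\tau+i\delta$.

Finally, if $\tau$ is uniform on $[\tau_-,\tau_+]$, the law of $\tau+i\delta$ is within $o(1)$ of uniform in total variation. Since $w_\tau$ is continuous and crossing probabilities are bounded, the $L^1$ convergence follows. ∎

Corollary 3.9 is part 1 with $m=\infty$ and $\delta_0=0$.

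## Appendix B. Technical Lemmas

**Lemma B.1 (Gaussian design).** Let $\bar s_j\in[0,1]$ and $u^\circ$ be deterministic, with $\sum_j\bar s_j=O(N)$ and $\|u^\circ\|\le1$. Put $\mathcal U=\{u+zu^\circ:\|u\|_{\bar s}\le1,\ |z|\le1\}$. With probability tending to one, uniformly over $u,u'\in\mathcal U$:

- (a) $\sum_{i\in T}u(x_i)^2\le C\big(N+|T|\log(en/|T|)\big)$ for all nonempty $T\subset\{1,\dots,n\}$.
- (b) $P_n[\varphi uu']=E\varphi\cdot\langle u,u'\rangle+o(1)$, for $\varphi=1$ and for $\varphi=1\{\varepsilon\le q\}$.
- (c) $P_n[u^21\{|u|>A\}]\le CA^{-2}\log A+o(1)$ for all $A\ge2$.

*Proof.* For fixed $T$, Chevet's inequality and Gaussian concentration give
$$\sup_{u\in\mathcal U}\Big(\sum_{i\in T}u(x_i)^2\Big)^{1/2}\le C\big(\sqrt N+\sqrt{|T|}+z\big)$$
with probability at least $1-e^{-z^2}$. A union bound proves (a).

For Gaussian vectors whose covariance has norm $O(1)$ and trace $O(N)$, the sample covariance has operator error $O_P(\sqrt{N/n})$ (Koltchinskii and Lounici, 2017). The sample mean has the same order of error. Applying these facts given the noise proves (b).

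For (c), apply (a) to $T=\{i:|u(x_i)|>A\}$, which has at most $Cn/A^2$ elements. ∎

**Lemma B.2 (Gaussian min–max theorem; Thrampoulidis et al., 2015; Miolane and Montanari, 2021).** Let $\mathcal K,\mathcal A$ be compact subsets of Euclidean spaces, let $\Pi$ be affine, and let $\Psi$ be continuous. Let $\mathbf X,\mathbf Z,\mathbf Z'$ have independent standard normal entries. Define
$$O=\min_{g\in\mathcal K}\max_{\alpha\in\mathcal A}\ \alpha^T\mathbf X\,\Pi g+\Psi(g,\alpha),$$
$$\tilde O=\min_{g\in\mathcal K}\max_{\alpha\in\mathcal A}\ \|\Pi g\|\langle\mathbf Z,\alpha\rangle+\|\alpha\|\langle\mathbf Z',\Pi g\rangle+\Psi(g,\alpha).$$
Then $P(O<z)\le2P(\tilde O\le z)$. If the sets are convex and $\Psi$ is convex–concave, then also $P(O>z)\le2P(\tilde O\ge z)$.

When $\nu'$ has infinite support, we apply the lemma to finite truncations. Since $\sum_js_j'<\infty$, both objectives in Proposition A.4 converge uniformly on $\mathcal K$ as the truncation of the Gaussian terms is removed.
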